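\documentclass{ifacconf}
\usepackage{natbib,amsmath,amssymb,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ls}{\mathscr{L}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Es}{\mathcal{E}}
\newcommand{\Ks}{\mathcal{K}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\Delf}{\mathbf{\Delta}}
\newcommand{\rhi}{\mathrm{RH}_\infty}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\smat}[1]{\left(\begin{smallmatrix}#1\end{smallmatrix}\right)}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{propo}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\hfill$\blacksquare$\par\vspace{1.5ex}}

\begin{document}
\begin{frontmatter}
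\title{A Complete Dynamic S-Procedure for a Repeated Dynamic Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize all strict finite-horizon integral quadratic constraints with terminal cost that hold for a single repeated, stable, scalar LTI uncertainty of gain at most one. The stable filter, the middle matrix and the terminal cost are arbitrary. The characterization is a hierarchy of linear matrix inequalities whose depth zero contains the dynamic S-procedure of Holicki and Scherer. Depth $N$ certifies every constraint whose margin exceeds an explicit data-dependent multiple of $1/N^2$, and this order is sharp. For stable plants we obtain an exact test for uniform robust stability together with ellipsoidal bounds on the states reachable under finite-energy disturbances. An example shows that the existing procedure can overestimate these bounds by an arbitrarily large factor, whatever filter is used. The characterization extends to half-planes and to symmetric Jordan domains, which need not be convex.
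\end{abstract}
\end{frontmatter}

\section{Introduction}

Integral quadratic constraints (IQCs) with dynamic multipliers are a standard tool in robustness analysis \citep{MegRan97}. To draw conclusions about transients, one needs constraints that hold on every finite horizon \citep{FetSch18}. \cite{SchVee18} showed that a terminal cost on the state of the multiplier's filter provides the link between the two settings. The quality of the resulting bounds then depends on which multipliers and terminal costs are available in a convex search.

For a repeated dynamic uncertainty, \cite{Bal02} worked with positive scalings and no terminal cost. \cite{Sch21} added convexly constrained terminal costs, and \cite{HolSch22} derived these from a dynamic S-procedure in the time domain and extended them to LMI regions. Finite-horizon IQCs have since been used for energy-to-peak and peak-to-peak analysis and synthesis \citep{SchKoh25}. The cited constructions give sufficient conditions for a constraint to hold. With rich enough filters they lead to exact stability tests for one repeated block, but this says nothing about their accuracy for transients. Likewise, the multiplier conditions of \cite{Fer97} and \cite{Pag99} for the related robust $H_2$ problem give upper bounds.

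In this paper we replace the sufficient condition of \cite{HolSch22} by one that is necessary and sufficient for strict constraints. We extract $N$ real parameters from the uncertainty and apply dynamic scalings to what remains. We show that this is complete as $N\to\infty$ and determine the sharp order $1/N^2$ of the loss in margin. We also show that the case $N=0$ can be conservative by an unbounded factor. To the best of our knowledge, neither a complete description nor such a gap was known. The converse results concern one repeated scalar block.

Several classical ideas enter the proofs. The parameters are those of \cite{Sch17}. That scalings are exact for a matrix-valued enlargement of the uncertainty is a familiar principle, see \cite{BalGro14}, and we establish the version needed here by a cone separation argument in the style of \cite{Agl90}. The rate is obtained by combining the operator model of \cite{BerCob78} with the IMS localization technique for Schr\"odinger operators \citep{CycFro87}.

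\vspace{1ex}
\noindent\textit{Outline.} Section~\ref{sec:pre} fixes the setting and recalls the known construction. Section~\ref{sec:main} contains the characterization and the resulting analysis test, and Section~\ref{sec:var} treats worst-case uncertainties and other value sets. The gap is exhibited in Section~\ref{sec:ex}. Longer proofs are collected in the appendix.

\vspace{1ex}
\noindent\textit{Notation.} $\rhi$ denotes the real rational, proper and stable transfer matrices, and $L_{2e}$ the locally square integrable signals on $[0,\infty)$. We write $\Hs:=L_2(-\infty,0]$. All spaces are real unless stated otherwise. A quadratic form is coercive if it is bounded below by a positive multiple of the squared norm. For a realization $\Ss=(A,B,C,D)$ we set
\[
\Ls(X,P,\Ss):=\begin{pmatrix}A^TX+XA&XB\\B^TX&0\end{pmatrix}+\begin{pmatrix}C^T\\D^T\end{pmatrix}P\begin{pmatrix}C&D\end{pmatrix}.
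\]
Finally, $\Sigma:=\diag(1,-1)$ and $\la(s):=(s-1)/(s+1)$.

\section{Preliminaries}\label{sec:pre}

We study the interconnection
\begin{equation}\label{eq:loop}
\begin{aligned}
\dot x&=Ax+Bw+B_2d,\qquad x(0)=0,\\
z&=Cx+Dw+D_2d,\qquad w=\delta z,
\end{aligned}
\end{equation}
in which $A$ is Hurwitz and the scalar system $\delta\in\rhi$ acts on each of the $k$ components of $z$. For $\vb\subset\C$, let $\Delf(\vb)$ consist of all such $\delta$ with $\delta(i\omega)\in\vb$ for $\omega\in\R\cup\{\infty\}$. Until Section~\ref{sec:var} we work with the closed unit disk and write $\Delf$.

The pair $u=\col(z,w)$ drives a filter $\Psi$, given by
\[
\dot\xi=A_\Psi\xi+B_\Psi u,\quad y=C_\Psi\xi+D_\Psi u,\quad \xi(0)=0,
\]
with $A_\Psi$ Hurwitz. Let $P$ and $Z$ be symmetric matrices.

\begin{defi}
The margin $\mu(\delta)$ of the triple $(\Psi,P,Z)$ is the largest $\eps\in\R$ such that
\begin{equation}\label{eq:iqc}
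\int_0^Ty^TPy\,dt+\xi(T)^TZ\xi(T)\ge\eps\int_0^T|z|^2dt
\end{equation}
for all $T\ge0$, $z\in L_{2e}^k$ and $w=\delta z$. Let $\mu_*:=\inf_{\delta\in\Delf}\mu(\delta)$. The triple is a finite-horizon IQC for $\Delf$ if $\mu_*\ge0$, and a strict one if $\mu_*>0$.
\end{defi}

For $\eps=0$ this is the notion of \cite{SchVee18}. The result that we improve reads as follows for the unit disk.

\begin{theo}[\citealp{HolSch22}]\label{th:hs}
Let $\psi\in\rhi$ have $k$ inputs and a realization $\Ss_\psi$ with Hurwitz state matrix. If $K:=\Ls(Y,M_0,\Ss_\psi)\succ0$, then the triple
\[(\diag(\psi,\psi),\ \Sigma\otimes M_0,\ \Sigma\otimes Y)\]
is a finite-horizon IQC for $\Delf$.
\end{theo}

We also need a strict version of a classical dissipativity result \citep{Wil72}.

\begin{lemm}\label{le:kyp}
Let $\Ss$ have a Hurwitz state matrix, input $u$, state $\xi$ and output $y$. There is a symmetric $X\prec Z$ with $\Ls(X,P,\Ss)\succ0$ if and only if, for some $\eps>0$, the left-hand side of \eqref{eq:iqc} is at least $\eps\int_0^T|u|^2dt$ for all $T\ge0$ and all inputs, with $\xi(0)=0$.
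\end{lemm}

It is convenient to shift the final time to zero. Then the left-hand side of \eqref{eq:iqc} extends to a bounded quadratic form $J(u)=J(z,w)$ on $\Hs^{2k}$. Since compactly supported signals are dense, \eqref{eq:iqc} means $J(z,\delta z)\ge\eps\|z\|^2$ on $\Hs^k$.

For $u\in\Hs$ define the Laguerre coefficients
\[
u[j]:=\sqrt2\int_{-\infty}^0e^t(\la^ju)(t)\,dt,\qquad j\ge0.
\]
They identify $\Hs$ with $\ell_2$, and the all-pass filter $\la$ becomes the backward shift $L$. We view each $H\in\rhi$ as a function $\sum_jH_j\la^j$ of $\la$. It is analytic on the closed unit disk and acts as $\sum_jH_j\otimes L^j$. For scalar $H$ we write $\|H\|_2^2:=\sum_jH_j^2$.

Integration of $\frac{d}{dt}(e^t\xi)$ shows that the terminal state is $(\Gamma u)[0]$, where $\Gamma:=\frac{s+1}{\sqrt2}(sI-A_\Psi)^{-1}B_\Psi\in\rhi$. As $u[0]^2=\|u\|^2-\|Lu\|^2$, we obtain
\begin{equation}\label{eq:J}
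\begin{gathered}
J(u)=\sum_{i,j\ge0}\langle L^iu,J_{ij}L^ju\rangle,\\
J_{ij}:=\Psi_i^TP\Psi_j+\Gamma_i^TZ\Gamma_j-\Gamma_{i-1}^TZ\Gamma_{j-1},
\end{gathered}
\end{equation}
with $\Gamma_{-1}:=0$. These coefficients decay exponentially, so
\[
\kappa:=\sum_{i,j\ge0}(i+j+2)^2\|J_{ij}\|<\infty .
\]

\section{Main Result}\label{sec:main}

Our construction is motivated by the Schur algorithm. Given a real rational $\delta_1$ with $\|\delta_1\|_\infty<1$, it produces real numbers $p_j\in(-1,1)$ and systems $\delta_{j+1}\in\rhi$ with $\|\delta_{j+1}\|_\infty<1$ through
\begin{equation}\label{eq:schur}
p_j=\delta_j|_{\la=0},\qquad \delta_j=(p_j+\la\delta_{j+1})(1+p_j\la\delta_{j+1})^{-1}.
\end{equation}
After $N$ steps, $\delta_1$ is described by the parameters $p=(p_1,\dots,p_N)$ and the dynamic remainder $\delta_{N+1}$. For $\rho\ge1$, the filter
\[
\Theta_p:=\left[\begin{pmatrix}1&0\\0&\rho\end{pmatrix}
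\begin{pmatrix}1&p_1\la\\p_1&\la\end{pmatrix}\cdots
\begin{pmatrix}1&p_N\la\\p_N&\la\end{pmatrix}\right]\otimes I_k
\]
maps the graph of $\delta_{N+1}$ onto that of $\rho\delta_1$. The factor $\rho$ will keep the parameters away from the degenerate values $\pm1$.

For a scaling filter $\phi\in\rhi$ with $k$ inputs, let $\Ss(p)$ be a realization of
\[
\begin{pmatrix}\Psi\Theta_p\\ \diag(\phi,\phi)\end{pmatrix}
\]
that is polynomial in $p$, has a Hurwitz state matrix, and whose state begins with the state $\xi$ of $\Psi$. The usual series connection has these properties.

\begin{defi}\label{de:cert}
A certificate of depth $N$ for $(\Psi,P,Z)$ consists of $\rho\ge1$, a filter $\phi$ with such a realization, and symmetric matrix polynomials $X$ and $M$ which satisfy
\begin{equation}\label{eq:cert}
\begin{gathered}
M(p)\succeq0,\qquad \diag(Z,0)-X(p)\succeq0,\\
\Ls\big(X(p),\diag(P,-M(p),M(p)),\Ss(p)\big)\succeq0
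\end{gathered}
\end{equation}
for all $p\in[-1/\rho,1/\rho]^N$. It is strict if all three inequalities are strict.
\end{defi}

Fix $N$, $\rho$, $\phi$ and a polynomial degree. If we impose \eqref{eq:cert} on the Bernstein coefficients of the left-hand sides, we get finitely many linear matrix inequalities (LMIs) in $P$, $Z$ and the coefficients of $X$ and $M$. They imply \eqref{eq:cert}. Conversely, every strict certificate satisfies them after raising the degree of the Bernstein basis, since the coefficients then approach the values on a grid uniformly. We abbreviate $\phi_m:=\col(1,\la,\dots,\la^m)\otimes I_k$.

\begin{theo}\label{th:main}
A triple $(\Psi,P,Z)$ is a strict finite-horizon IQC for $\Delf$ if and only if it has a strict certificate. More precisely:
\begin{enumerate}
\item[(a)] A certificate of any depth implies $\mu_*\ge0$, and a strict one implies $\mu_*>0$.
\item[(b)] If $N\ge2$ and $\mu_*>20\kappa/N^2$, there is a strict certificate of depth $N$ with $\phi=\phi_m$ for some $m$.
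\item[(c)] There is an absolute constant $c>0$ such that, for every $N\ge1$, some triple with $k=2$ and $\mu_*\ge c\kappa/N^2>0$ has no certificate of depth $N$.
\end{enumerate}
\end{theo}

Theorem~\ref{th:hs} is contained in part (a) with $N=0$ and $\rho=1$. To see this, let the output of $\phi$ be the state and the input of $\psi$, let $\Psi$ and $\diag(\phi,\phi)$ share their state, and take $M=K$ and $X=\Sigma\otimes Y$. Then the last two inequalities in \eqref{eq:cert} hold with equality.

Part (b) is not a continuity statement, because the remainder does not become small. For $p=0$, the uncertainties $\pm\la^N$ are at distance two for every $N$. The proof rests instead on the following enlargement of the problem.

For $\Delta\in\rhi^{r\times r}$, consider $r$ signals $z^1,\dots,z^r\in\Hs^k$ and the coupled responses $w^\alpha=\sum_\beta\Delta_{\alpha\beta}z^\beta$. Let $\mu(\Delta)$ be the largest $\eps$ for which
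\[
\sum_\alpha J(z^\alpha,w^\alpha)\ge\eps\sum_\alpha\|z^\alpha\|^2
\]
always holds. We call $\Delta$ contractive if $\|\Delta\|_\infty\le1$. Dynamic scalings generate the forms
\[
\Xi_{\phi,M}(z,w):=\langle\phi z,M\phi z\rangle-\langle\phi w,M\phi w\rangle,\qquad M\succeq0.
\]
Since $\phi$ commutes with the entries of $\Delta$, we have
\begin{equation}\label{eq:blind}
\textstyle\sum_\alpha\Xi_{\phi,M}(z^\alpha,w^\alpha)\ge0\quad\text{for contractive }\Delta.
\end{equation}
Thus scalings cannot distinguish scalar uncertainties from matrix-valued ones. The first key lemma says that they lose nothing else.

\begin{lemm}\label{le:sep}
Suppose that $\mu(\Delta)\ge\eps>0$ for all $r$ and all contractive $\Delta\in\rhi^{r\times r}$. Then $J-\Xi_{\phi_m,M}$ is coercive on $\Hs^{2k}$ for some $m$ and some $M\succeq0$.
\end{lemm}

The second one is the central technical step. It shows that coupling does little harm if it only starts after $N$ Taylor coefficients. Let $\mu_N$ be the infimum of $\mu(\theta)$ over all scalar all-pass $\theta\in\rhi$ of degree at most $N$, so that $\mu_N\ge\mu_*$.

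\begin{lemm}\label{le:loc}
Let $N\ge2$, and let $\Delta\in\rhi^{r\times r}$ be contractive. If the first $N$ Taylor coefficients of $\Delta$ in $\la$ are multiples of $I_r$, then $\mu(\Delta)\ge\mu_N-20\kappa/N^2$.
\end{lemm}

Let us turn to the interconnection \eqref{eq:loop}, and denote the transfer matrices from $w$ and $d$ to $z$ by $G$ and $G_2$. We call \eqref{eq:loop} uniformly stable if $(I-G\delta)^{-1}$ belongs to $\rhi$ for all $\delta\in\Delf$, with a common bound on its norm. For $Q\succeq0$, let $\gamma_*$ then be the smallest $\gamma\ge0$ with
\[
x(T)^TQx(T)\le\gamma^2\int_0^T|d|^2dt
\]
for all $T$, $d$ and $\delta\in\Delf$. Finally, let $\Ss_{\rm cl}$ be the series connection of the plant and $\Psi$, with state $(\xi,x)$, input $(w,d)$ and output $(y,d)$.

\begin{theo}\label{th:loop}
Let $A$ be Hurwitz and $\gamma>0$. Then \eqref{eq:loop} is uniformly stable with $\gamma_*<\gamma$ if and only if there are a triple $(\Psi,P,Z)$ with a strict certificate and a symmetric $\mathcal X$ such that
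\begin{equation}\label{eq:cl}
\Ls\big(\mathcal X,\diag(P,-\gamma^2I),\Ss_{\rm cl}\big)\prec0,\qquad \mathcal X\succ\diag(Z,Q).
\end{equation}
One can always take $\Psi=\diag(\phi_m,\phi_m)$ for some $m$.
\end{theo}

The inequalities \eqref{eq:cl} are of the type used by \cite{SchVee18}. What is new is that they become necessary once $(P,Z)$ ranges over the sets described by \eqref{eq:cert}.

\section{Variations}\label{sec:var}

\subsection{Worst-Case Uncertainties of Low Order}

For $r=1$ the hypothesis on the coefficients in Lemma~\ref{le:loc} is void. Hence violations of a constraint can be searched for among all-pass systems of known degree.

\begin{coro}\label{co:ap}
For $N\ge2$ we have $\mu_N-20\kappa/N^2\le\mu_*\le\mu_N$.
\end{coro}

\subsection{Disks and Half-Planes}

Let $\vb=\{v:\smat{1\\v}^*P_0\smat{1\\v}\ge0\}$, where the real symmetric matrix $P_0$ has a negative determinant and a nonpositive lower right entry. These are the nondegenerate value sets in the main theorem of \cite{HolSch22}. Choose a real $R$ with $R^TP_0R=\Sigma$.

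For $|v|<1$, the first entry of $R\smat{1\\v}$ does not vanish. Therefore $R\otimes I_k$ maps the graph of any $\delta'$ with $\|\delta'\|_\infty<1$ onto the graph of some $\delta\in\Delf(\vb)$. Conversely, any $\delta\in\Delf(\vb)$ maps the extended closed right half-plane into the convex set $\vb$. There, $R^{-1}\smat{1\\\delta}=\smat{a\\b}$ satisfies $|b|\le|a|\ne0$, so the graph of $\delta$ is the image of the graph of $b/a\in\Delf$.

By continuity, Theorem~\ref{th:main} applied to $\Psi(R\otimes I_k)$ thus characterizes the strict IQCs for $\Delf(\vb)$. Here strictness is measured with $|u|^2$ in place of $|z|^2$ in \eqref{eq:iqc}, which only matters for half-planes.

\subsection{Nonconvex Value Sets}

Let $\Omega$ be a Jordan domain that is symmetric about the real axis. Suppose that $\vb\subset\overline\Omega$ contains $\Omega\setminus\mathcal C$ for some compact $\mathcal C\subset\Omega$. This covers all bounded LMI regions with nonempty interior, as well as nonconvex sets and sets with holes.

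Let $f$ be a Riemann map from the unit disk onto $\Omega$ with real Taylor coefficients. By Carath\'eodory's theorem it extends to a homeomorphism of the closures. Its Fej\'er means $f_q(v)=\sum_{j=0}^qa_jv^j$ satisfy $\|f_q\|_\infty\le\|f\|_\infty$ and
\[
\eta_q:=2(1+\|f\|_\infty)\|f-f_q\|_\infty\to0 .
\]
For signals $\hat z$ and $\hat w$ with $q\ge1$ blocks of size $k$, define
\begin{multline*}
\hat J(\hat z,\hat w):=J\Big(\hat z_1,\ a_0\hat z_1+\sum_{j=1}^qa_j\hat w_j\Big)\\
+\tau\sum_{j<q}\|\hat z_{j+1}-\hat w_j\|^2-\nu\eta_q\|\hat z_1\|^2 .
\end{multline*}
This is the form of a new triple, which depends affinely on $(P,Z,\tau,\nu)$.

\begin{theo}
Inequality \eqref{eq:iqc} holds for all $\delta\in\Delf(\vb)$ with a common $\eps>0$ if and only if $\hat J$ has a strict certificate for some $q$, $\tau\ge0$ and $\nu\ge\|\Psi\|_\infty^2\|P\|+\|\Gamma\|_\infty^2\|Z\|$.
\end{theo}

\begin{proof}
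We have $|J(u)|\le\nu\|u\|^2$. For every $\theta$ in the uniform closure of $\Delf$, this gives
\begin{equation}\label{eq:fq}
|J(z,f(\theta)z)-J(z,f_q(\theta)z)|\le\nu\eta_q\|z\|^2 .
\end{equation}
Suppose that $\hat J$ has a strict certificate, and hence a margin $\eps>0$. Choosing $\hat z_j=\theta^{j-1}z$ and using \eqref{eq:fq}, we get $J(z,f(\theta)z)\ge\eps\|z\|^2$. By the argument principle, any $\delta\in\Delf(\vb)$ maps the closed unit disk into $\overline\Omega$. Unless it is constant, it maps the open disk into $\Omega$. Thus $\theta=f^{-1}\circ\delta$ is continuous on the closed disk, analytic inside, and a uniform limit of its Fej\'er means, which lie in $\Delf$. This proves sufficiency.

Conversely, let $\theta\in\rhi$ be all-pass. For $t<1$ close to one, the boundary values of $f(t\theta)$ lie in the open set $\Omega\setminus\mathcal C$. So $f(\theta)$ is a uniform limit of members of $\Delf(\vb)$, and $J(z,f(\theta)z)\ge\eps\|z\|^2$. Fix $\nu$ and choose $q$ with $4\nu\eta_q\le\eps$. By \eqref{eq:fq}, $\hat J(\hat z,\theta\hat z)\ge\frac\eps2\|\hat z_1\|^2$ whenever the sum multiplying $\tau$ vanishes. An arbitrary $\hat z$ differs from such a signal by at most a constant times the square root of that sum, uniformly in $\theta$. For large $\tau$, the form $\hat J$ therefore has a common positive margin for all all-pass $\theta$. Corollary~\ref{co:ap} and Theorem~\ref{th:main} complete the proof.
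\end{proof}

\section{Example}\label{sec:ex}

For $n\ge2$ and $k=2n-2$, consider the plant
\begin{gather*}
z_j=w_{j-1}\quad(j=1,\dots,k),\qquad w_0:=d,\\
e=\frac{\sqrt2}{n(s+1)}\sum_{j=0}^{n-1}\la^{n-1-j}w_{2j}.
\end{gather*}
It has a stable realization with $n$ states and $e=C_ex$, and we take $Q=C_e^TC_e$. Since $G$ is constant and nilpotent, the loop is uniformly stable. The terminal value of $e$ is $(F_\delta d)[0]$, where
\[
F_\delta:=\frac1n\sum_{j=0}^{n-1}\la^{n-1-j}\delta^{2j}.
\]
Hence $\gamma_*=\sup_{\delta\in\Delf}\|F_\delta\|_2$.

\begin{propo}
For this plant, $\gamma_*\le12\,n^{-1/6}$. If \eqref{eq:cl} holds for a triple with a certificate of depth zero, in particular for any triple from Theorem~\ref{th:hs}, then $\gamma\ge1$.
\end{propo}

\begin{proof}
Couple two copies of the plant through $\Delta=\smat{0&1\\\la&0}$. A certificate of depth zero gives $\mu(\Delta)\ge0$, by \eqref{eq:blind} and \eqref{eq:dom} below. Adding the dissipation inequalities that \eqref{eq:cl} yields for the two copies, we see that $\gamma$ bounds the energy-to-peak gain of the coupled system. Since $\Delta^2=\la I$, we have $F_\Delta=\la^{n-1}I$, and this gain is one.

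Now let $\delta\in\Delf$, $t=1-1/n$ and $h=\delta^2/\la$. On the unit circle, $|h|\le1$ and $|(1-th)\sum_{j<n}h^j|\le2t+(1-t)n\le3$. Therefore
\[
|F_\delta|^2\le\frac{9}{n^2|1-th|^2}\le\frac{18}{n}\,\mathrm{Re}\,\frac1{1-th}.
\]
By Rouch\'e's theorem, $\la-t\delta^2$ has exactly one zero $\zeta$ in the disk. By the residue theorem, the mean of $1/(1-th)$ over the circle is $1/(1-2t\delta(\zeta)\delta'(\zeta))$. With $a=|\delta(\zeta)|$ we have $|\zeta|=ta^2$, and the Schwarz--Pick lemma gives
\[
|2t\delta(\zeta)\delta'(\zeta)|\le\frac{2ta}{1+ta^2}\cdot\frac{1-a^2}{1-a^2+a^2/n}.
\]
Both factors are at most one. If $1-a\ge n^{-1/3}/2$, the first is at most $1-(1-a)^2/2\le1-n^{-2/3}/8$. Otherwise $a>1/2$ and $1-a^2+a^2/n\le2n^{-1/3}$, so the second is at most $1-n^{-2/3}/8$. We conclude that $\|F_\delta\|_2^2\le144\,n^{-1/3}$.
\end{proof}

The constant is crude, and a gap is already present for $n=2$. If $\delta=c_0+c_1\la+\cdots$, then $|c_1|\le1-c_0^2$ and $\|F_\delta\|_2^2\le\frac12+c_0c_1$, with equality for all-pass $\delta$. This gives
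\[
\gamma_*=\Big(\frac12+\frac2{3\sqrt3}\Big)^{1/2}\approx0.941 .
\]
No choice of filter in Theorem~\ref{th:hs} certifies a value below one, whereas Theorem~\ref{th:loop} certifies every value above $\gamma_*$.

\section{Conclusion}

For one repeated dynamic uncertainty, dynamic scalings with terminal costs miss valid finite-horizon IQCs, and the effect on transient bounds can be arbitrarily large. Extracting Schur parameters recovers all strict constraints, at a sharp rate in the number of parameters. We have not bounded the order of the scaling filter or the degree of the polynomials, and the number of Bernstein coefficients grows exponentially with the depth. Certificates for several blocks can be added, but their completeness is not claimed, and neither is an extension to full blocks.

\appendix
\section{Auxiliary Results and Technical Proofs}

\begin{proof}[Proof of Lemma~\ref{le:kyp}]
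The LMIs imply the integral inequality by integration. For the converse, add a term $\eta v$ with a new input $v$ to the state equation, and use the supply rate
\[
y^TPy+|v|^2-\eta(|\xi|^2+|u|^2).
\]
By stability, if $\eta>0$ is small, its integral along any trajectory from $0$ to $\xi_0$ is at least $-\xi_0^T(Z-\eta I)\xi_0$. The extended system is controllable, so the infimum of these integrals is finite for every $\xi_0$. This required supply is a quadratic form $-\xi_0^TX\xi_0$ and satisfies the dissipation inequality \citep{Wil72}. We get $X\preceq Z-\eta I$ and, on setting $v=0$, $\Ls(X,P,\Ss)\succeq\eta I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:sep}]
The forms $\Xi_{\phi_m,M}$ with $m\ge0$ and $M\succeq0$ constitute a convex cone. Suppose that no $J-\Xi_{\phi_m,M}$ lies in the open cone of coercive forms. The Hahn--Banach theorem then gives a positive continuous functional $\omega$ on the bounded quadratic forms on $\ell_2^{2k}$ with $\omega(I)=1$, $\omega(J)\le0$ and $\omega(\Xi_{\phi_m,M})\ge0$.

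On polynomial row vectors $a$ of length $2k$, define a Hilbert seminorm by $\|a\|^2:=\omega(a(L)^*a(L))$. Let $\Ks$ be the separable Hilbert space obtained by quotient and completion. Since $L^*L\preceq I$, multiplication by $\la$ induces a contraction $\hat L$ on $\Ks$. The constant unit rows define $\hat u=(\hat z,\hat w)\in\Ks^{2k}$ with $\|\hat u\|=1$, and
\[
\omega(J)=\sum_{i,j}\langle\hat L^i\hat u,J_{ij}\hat L^j\hat u\rangle,\qquad
\|a(\hat L)\hat w\|\le\|a(\hat L)\hat z\|
\]
for all polynomial rows $a$ of length $k$. In particular, $\|\hat z\|^2\ge1/2$.

For $0<t<1$, the map
\[
h\mapsto\big((I-t^2\hat L^*\hat L)^{1/2}(t\hat L)^jh\big)_{j\ge0}
\]
embeds $\Ks$ isometrically into $\ell_2(\Ks)$ and intertwines $t\hat L$ with the backward shift $L$. Let $z$ and $w$ be the images of $\hat z$ and $\hat w$. Then $a(L)z\mapsto a(L)w$ defines a contraction on a closed $L$-invariant subspace, and it intertwines $L$. By the commutant lifting theorem \citep{NagFoi70}, any such map extends to a contraction $\Delta$ on $\ell_2(\Ks)$ that commutes with $L$. Averaging with the complex conjugate makes $\Delta$ real.

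Such a $\Delta$ is given by a contractive analytic operator-valued function of $\la$. It is a strong limit of finite-dimensional compressions of its Fej\'er means, and these are contractive matrix polynomials. The hypothesis thus passes to $\Delta$ and yields
\[
\sum_{i,j}t^{i+j}\langle\hat L^i\hat u,J_{ij}\hat L^j\hat u\rangle\ge\eps\|\hat z\|^2\ge\eps/2 .
\]
Letting $t\to1$ contradicts $\omega(J)\le0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:loc}]
Split $J_{ij}$ into $k\times k$ blocks $J_{ij}^{ab}$, $a,b\in\{0,1\}$. For contractions $T_1$ and $T_2$ on a Hilbert space, put
\[
J[T_1,T_2]:=\sum_{i,j,a,b}J_{ij}^{ab}\otimes(T_1^iT_2^a)^*\,T_1^jT_2^b .
\]
By \eqref{eq:J}, $\mu(\Delta)$ is the bottom of the spectrum of $J[L,\Delta]$, where $L$ and $\Delta$ act on $\ell_2^r$.

\emph{Step 1: A model.} Let $U$ be an orthogonal map and $E$ an orthogonal projection on a finite-dimensional space $\Fs$. With $E^\perp=I-E$ and the backward shift $\sigma$ on $\ell_2(\Fs)$, define
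\[
T_1:=(E^\perp+\sigma E)U^T,\qquad T_2:=U(E+\sigma E^\perp).
\]
Denote the bottom of the spectrum of $J[T_1,T_2]$ by $\mu(U,E)$. It is continuous in $U$, and for a direct sum of pairs it is the minimum over the summands.

Suppose that $E=\diag(I_r,0)$ and that the corresponding block $U_{22}$ has spectral radius less than one. Then
\begin{equation}\label{eq:real}
\Delta=U_{11}+\la U_{12}(I-\la U_{22})^{-1}U_{21}
\end{equation}
is stable and all-pass. We claim that $\mu(U,E)=\mu(\Delta)$.

For $z\in\ell_2^r$, let $w=\Delta z$ and $x[j]=\sum_{i\ge0}U_{22}^iU_{21}z[j+i]$. Then
\[
\col(w[j],x[j])=U\col(z[j],x[j+1]).
\]
Put $o(z):=\col(w[0],x[0])$. Summing squared norms shows that $z\mapsto(o(z),L\Delta z)$ is an isometry into $\Fs\oplus\ell_2^r$. It is onto, because for given $x[0]$ and $w$ the recursion can be solved forward with $U^T$, and $U_{22}^T$ is stable. As $(L\Delta)^jz\to0$, the map $z\mapsto(o((L\Delta)^jz))_{j\ge0}$ is an isometry into $\ell_2(\Fs)$. Its range contains all finitely supported sequences, so it is unitary. From $U^To(z)=\col(z[0],x[1])$ we read off
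\begin{align*}
o(Lz)&=E^\perp U^To(z)+EU^To(L\Delta z),\\
U^To(\Delta z)&=Eo(z)+E^\perp o(L\Delta z).
\end{align*}
Hence this unitary map transforms $(L,\Delta)$ into $(T_1,T_2)$, which proves the claim.

\emph{Step 2: Projections of rank at most one.} Let $E=ee^T$ with a unit vector $e$, and let $\dim\Fs\le N+1$. A unimodular eigenvalue of $U_{22}$ gives a complex eigenvector of $U$ orthogonal to $e$. Such eigenvectors disappear after an arbitrarily small perturbation in the orthogonal group: first make the eigenvalues simple, then conjugate with a small rotation. By Step 1 and continuity, $\mu(U,E)\ge\mu_N$.

Moreover, $\mu(U,0)\ge\mu_N$ in any dimension. Indeed, $U$ splits into blocks $U_b$ of size at most two, and $(U_b,0)$ is a summand of $(\diag(1,U_b),\diag(1,0))$, whose dimension is at most $3\le N+1$.

\emph{Step 3: Localization.} Suppose that $\Es:=\mathrm{ran}\,E\ne\{0\}$ and that, for some scalars $\alpha_j$,
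\begin{equation}\label{eq:mom}
EU^jE=\alpha_jE\quad\text{for }|j|\le N .
\end{equation}
We show that $\mu(U,E)\ge\mu_N-20\kappa/N^2$.

Pick a unit vector $e\in\Es$, and let $\Fs'$ be the span of $e,\dots,U^Ne$. Extend the restriction of $U$ to the span of $e,\dots,U^{N-1}e$ to an orthogonal map $U'$ of $\Fs'$. With $E'=ee^T$, the pair $(U',E')$ also satisfies \eqref{eq:mom}. By Step 2, the pair
\[
\tilde U:=(U'\otimes I_\Es)\oplus U,\qquad \tilde E:=(E'\otimes I_\Es)\oplus0
\]
has $\mu(\tilde U,\tilde E)\ge\mu_N$.

Set $n:=\lfloor(N+1)/2\rfloor$. Define $\Fs_j:=\sum_{|i|\le j}U^i\Es$ for $0\le j<n$, as well as $\Fs_{-1}:=\{0\}$ and $\Fs_n:=\Fs$. Since $2n-1\le N$, \eqref{eq:mom} shows that
\[
V(U^ih):=(U')^ie\otimes h\qquad(h\in\Es,\ |i|<n)
\]
defines an isometry on $\Fs_{n-1}$, that $V^T(U'\otimes I)V$ is the compression of $U$ to $\Fs_{n-1}$, and that $(E'\otimes I)V=VE$ on $\Fs_{n-1}$.

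Let $H$ act as multiplication by $j$ on $\Fs_j\ominus\Fs_{j-1}$. With $t=\pi/(2n)$, put $C_H=\cos(tH)$ and $S_H=\sin(tH)$. The range of $C_H$ lies in $\Fs_{n-1}$, and we have $C_HE=EC_H=E$ and $S_HE=0$. So $W:=\col(VC_H,S_H)$ is an isometry with
\[
\tilde EW=WE,\qquad W^T\tilde UW=C_HUC_H+S_HUS_H .
\]
Both $U$ and $U^T$ map $\Fs_j$ into $\Fs_{j+1}$, so $U$ is block tridiagonal with respect to the eigenspaces of $H$. The last expression multiplies its $(i,j)$ block by $\cos(t(i-j))$. With $\eta:=1-\cos t\le\min\{1,\pi^2/(2N^2)\}$, we obtain
\[
U-W^T\tilde UW=\tfrac\eta2\big(U-(-1)^HU(-1)^H\big),
\]
which has norm at most $\eta$. For $\Pi:=I-WW^T$ it follows that $\|\Pi\tilde U^{\pm1}W\|^2\le1-(1-\eta)^2\le2\eta$.

Let $T$ be one of $T_1,T_2,T_1^*,T_2^*$, and let $\tilde T$ be its counterpart for $(\tilde U,\tilde E)$. As $\tilde EW=WE$ and $\Pi$ commutes with $\tilde E$, $\sigma$ and $\sigma^*$, we get
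\[
\|W^T\tilde TW-T\|\le\eta,\qquad \|\Pi\tilde TW\|,\ \|W^T\tilde T\Pi\|\le\sqrt{2\eta}.
\]
Now let $T$ and $\tilde T$ be corresponding products of $\ell$ such contractions. Inserting $I=WW^T+\Pi$ after the first factor gives, by induction,
\[
\|\Pi\tilde TW\|\le\ell\sqrt{2\eta},\qquad \|W^T\tilde TW-T\|\le\ell^2\eta,
\]
since an additional factor increases the second bound by at most $\eta+2\ell\eta$. The four terms of $J[T_1,T_2]$ with index $(i,j)$ have at most $i+j+2$ factors each. Therefore
\[
\big\|(I_k\otimes W)^TJ[\tilde T_1,\tilde T_2](I_k\otimes W)-J[T_1,T_2]\big\|\le4\eta\kappa\le\frac{20\kappa}{N^2},
\]
and the claim follows.

\emph{Step 4: Passing to $\Delta$.} By the bounded real lemma, the given $\Delta$ has a representation \eqref{eq:real} with a real contraction $U_0$ in place of $U$. For each $\ell\ge N$, there is an orthogonal $U$ on a larger finite-dimensional space whose first $\ell$ powers compress to those of $U_0$ \citep{Ege54}. We discard the reducing subspace generated by the eigenvectors of $U$ orthogonal to $\Es=\R^r$. This leaves all $EU^jE$ unchanged and makes $U_{22}$ stable. Let $\Delta^{(\ell)}$ be the resulting all-pass system.

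For any representation \eqref{eq:real}, a Schur complement gives
\[
\sum_{j\ge0}\la^jEU^jE|_\Es=(I-\la\Delta)^{-1}.
\]
Thus $\Delta^{(\ell)}$ and $\Delta$ share their first $\ell$ Taylor coefficients, and \eqref{eq:mom} holds. Steps 1 and 3 yield $\mu(\Delta^{(\ell)})\ge\mu_N-20\kappa/N^2$. The contractions $\Delta^{(\ell)}$ and $\Delta$ agree on sequences supported in $\{0,\dots,\ell-1\}$, so $\Delta^{(\ell)}\to\Delta$ strongly. Since $J$ is continuous, the bound passes to $\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(a) Integrating \eqref{eq:cert} gives
\begin{equation}\label{eq:dom}
J(\Theta_pu')\ge\Xi_{\phi,M(p)}(u')+\eps\|u'\|^2\quad\text{for }u'\in\Hs^{2k}
\end{equation}
and all $p$ in the box, with $\eps=0$. For a strict certificate we can take a common $\eps>0$, by compactness.

Let $\|\delta\|_\infty<1$ and apply \eqref{eq:schur} to $\delta_1=\delta/\rho$. We check that $p$ lies in the box by an argument that underlies the product formula of \cite{Boy79}. On the unit circle,
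\[
1-|\delta_{j+1}|^2=\frac{(1-p_j^2)(1-|\delta_j|^2)}{|1-p_j\delta_j|^2}.
\]
The means $I_j\le0$ of $\log(1-|\delta_j|^2)$ hence satisfy $I_{j+1}=I_j-\log(1-p_j^2)$. This gives
\[
\sum_{j=1}^N\log(1-p_j^2)\ge I_1\ge\log(1-\|\delta_1\|_\infty^2),
\]
and so $|p_j|<1/\rho$.

The factor $\Lambda=\prod_j(1+p_j\la\delta_{j+1})$ is invertible in $\rhi$, and $\|\Lambda\|_\infty\le2^N$. For $z'=\Lambda^{-1}z$ we have $\Theta_p\col(z',\delta_{N+1}z')=\col(z,\delta z)$. Now \eqref{eq:blind} and \eqref{eq:dom} imply $\mu(\delta)\ge4^{-N}\eps$. By continuity, this extends to $\|\delta\|_\infty=1$.

(b) Since $J$ is bounded, Lemma~\ref{le:loc} provides $\rho>1$ and $\eps>0$ such that $\mu(\rho\Delta)\ge\eps$ for all $r$ and all $\Delta$ admitted in that lemma. Fix $p\in[-1/\rho,1/\rho]^N$ and a contractive $\Delta_{N+1}\in\rhi^{r\times r}$. Define, for $j=N,\dots,1$,
\[
\Delta_j:=(p_jI+\la\Delta_{j+1})(I+p_j\la\Delta_{j+1})^{-1}.
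\]
All of these are contractive. The first $N$ Taylor coefficients of $\Delta_1$ do not depend on $\Delta_{N+1}$, so they are multiples of $I_r$, as they are for $\Delta_{N+1}=0$. Applied to each of the $r$ copies, $\Theta_p$ maps $(z',\Delta_{N+1}z')$ to $(z,\rho\Delta_1z)$ with
\[
z=(I+p_1\la\Delta_2)\cdots(I+p_N\la\Delta_{N+1})z'.
\]
In particular, $\|z\|\ge(1-1/\rho)^N\|z'\|$. Thus the form $J(\Theta_p\,\cdot)$, which belongs to a triple with filter $\Psi\Theta_p$, satisfies the hypothesis of Lemma~\ref{le:sep}. We obtain $m$ and $M\succeq0$ for which $J(\Theta_p\,\cdot)-\Xi_{\phi_m,M}$ is coercive.

The same $m$ and $M$ work in a neighborhood of $p$. By compactness, and after padding the matrices $M$ with zeros, one $m$ serves the whole box. A small perturbation gives $M\succ0$. Lemma~\ref{le:kyp} then shows that \eqref{eq:cert} is strictly feasible at each $p$. These inequalities are affine in $(X,M)$ and continuous in $p$. As in \cite{Bli04}, a partition of unity yields a continuous strict solution, and uniform approximation yields a polynomial one.

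(c) Let $b:=(\la^N-\frac12)/(1-\frac12\la^N)$ and $\beta:=\la^{2N}b$. We first find an absolute constant $c_0\in(0,1)$ with
\begin{equation}\label{eq:sqrt}
\|\beta-\delta^2\|_2^2\ge c_0\quad\text{for all }\delta\in\Delf .
\end{equation}
Put $g=\beta-\delta^2$. The average of the Poisson kernels at the $N$ zeros of $b$ is the Poisson kernel at $1/2$ evaluated at $\la^N$, and so it is at most $3$. At one of these zeros, $\zeta$, the Poisson integral $\eta$ of $|g|$ therefore satisfies $\eta\le3\|g\|_2$. The Poisson and Cauchy formulas give $|\delta(\zeta)|^2=|g(\zeta)|\le\eta$ and $(1-|\zeta|^2)|g'(\zeta)|\le\eta$. With the Schwarz--Pick lemma we get
\[
(1-|\zeta|^2)|\beta'(\zeta)|\le\eta+2\sqrt\eta .
\]
On the other hand, $|\beta'(\zeta)|\ge N/6$ and $1-|\zeta|^2=1-4^{-1/N}\ge3/(4N)$. So $\eta+2\sqrt\eta\ge1/8$, which proves \eqref{eq:sqrt}.

For $k=2$, consider
\[
J=(4-\tfrac{c_0}2)\|z_1\|^2+\tau\|z_2-w_1\|^2-\big((\beta z_1+w_2)[0]\big)^2 .
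\]
The last term is a terminal cost on the state of a realization of $\frac{\sqrt2}{s+1}(\beta z_1+w_2)$. If $w=\delta z$, then $w_2=\delta^2z_1+\delta(z_2-w_1)$. The parallelogram law and \eqref{eq:sqrt} give $\|\beta+\delta^2\|_2^2\le4-c_0$, and hence
\[
|(\beta z_1+w_2)[0]|\le\sqrt{4-c_0}\,\|z_1\|+\|z_2-w_1\| .
\]
Also $\|z_2\|\le\|z_1\|+\|z_2-w_1\|$. For a large absolute constant $\tau$, the margin $\mu_*$ is thus bounded below by a positive absolute constant. The only nonzero Taylor coefficients of $\beta$ are $\beta_{\ell N}=O(2^{-\ell})$, so $\kappa=O(N^2)$. This gives $\mu_*\ge c\kappa/N^2$.

Suppose there is a certificate of depth $N$. Since $\Theta_0=\diag(1,\rho\la^N)\otimes I_2$, we infer from \eqref{eq:dom} at $p=0$ and \eqref{eq:blind} that $\mu(\Delta)\ge0$ for $\Delta=\la^N\smat{0&1\\b&0}$. However, $\Delta^2=\beta I$. Let $z_1$ be the Taylor sequence of $\beta$ in the first copy and zero in the second, and let $z_2=\Delta z_1$. As $\|\beta\|_2=1$, the sum of $J$ over the two copies equals $-c_0/2$. This is a contradiction.
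\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:loop}]
For plant trajectories on $(-\infty,0]$, let $\Phi(w,d):=\gamma^2\|d\|^2-x(0)^TQx(0)$. By Lemma~\ref{le:kyp}, \eqref{eq:cl} is solvable if and only if
\begin{equation}\label{eq:coer}
\Phi(w,d)-J(Gw+G_2d,w)\quad\text{is coercive in }(w,d).
\end{equation}
Below, $c$ denotes constants that do not depend on $\delta$.

\emph{Sufficiency.} Setting $d=0$ in \eqref{eq:coer} gives $J(Gw,w)\le-\alpha\|w\|^2$ with $\alpha>0$. For $w=\delta z$ and $v=z-Gw$, Theorem~\ref{th:main}(a) implies
\[
0\le J(Gw+v,w)\le-\alpha\|w\|^2+c\|v\|(\|w\|+\|v\|).
\]
It follows that $\|z\|\le c\|(I-G\delta)z\|$. Testing with $z(t)=e^{st}z_0$ in the complexified space bounds $(I-G(s)\delta(s))^{-1}$ on the open right half-plane. This proves uniform stability. Along closed-loop trajectories, $J\ge0$ and \eqref{eq:coer} give $\Phi\ge\alpha\|d\|^2$ for some $\alpha>0$, and hence $\gamma_*<\gamma$.

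\emph{Necessity.} For arbitrary $(z,w,d)$, set $v:=z-Gw-G_2d$ and $\Phi_\tau:=\Phi+\tau\|v\|^2$. If $w=\delta z$, then $u=\col(z,w)$ is the sum of the closed-loop responses to $d$ and to $v$, and both response maps are uniformly bounded. Therefore
\[
\Phi\ge(\gamma^2-\gamma_*^2)\|d\|^2-c\|v\|(\|d\|+\|v\|).
\]
For large $\tau$ and some $\alpha>0$, we conclude that $\Phi_\tau\ge4\alpha\|(u,d)\|^2$ whenever $w=\delta z$ with $\delta\in\Delf$. Taking $u=0$ shows that $\Phi_\tau-2\alpha\|(u,d)\|^2$ is coercive in $d$. Let $J_0(u)$ be its minimum over $d$. Then $J_0(u)\ge2\alpha\|u\|^2$ on the graph of every $\delta\in\Delf$.

By an expansion as in \eqref{eq:J}, the operator representing $\Phi_\tau$ has entries in the norm-closed algebra generated by $L$ and $L^*$. The same holds for its Schur complement $J_0$, since the inverse of a coercive block is given by a Neumann series. Because $LL^*=I$, this algebra is the closed span of the operators $(L^*)^iL^j$. We can hence find $m$ and a symmetric $P$ such that $J(u):=\langle\Psi u,P\Psi u\rangle$, with $\Psi=\diag(\phi_m,\phi_m)$, satisfies $|J(u)-J_0(u)|\le\alpha\|u\|^2$.

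The triple $(\Psi,P,0)$ has $\mu_*\ge\alpha$, and so it has a strict certificate by Theorem~\ref{th:main}(b). Finally, for $v=0$ we get
\[
\Phi\ge J_0(u)+2\alpha\|(u,d)\|^2\ge J(u)+\alpha\|(u,d)\|^2,
\]
which is \eqref{eq:coer}.
\end{proof}

\end{document}
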